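# Precision Matrix Estimation with Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a $p$-variate Gaussian graphical model whose mean and precision matrix both depend on a confounder $G$ that is never recorded. Each draw of $G$ yields one observation, and the target is the mean precision matrix $\Omega^0$. We prove that $\Omega^0$ exceeds the Fisher information matrix of the observed law by a positive semidefinite matrix. Its trace is at most $8\sup_g\|\Omega(g)\|$ times the mutual information between $G$ and the observation.

This leads to an estimator that needs no proxy, replicate, separation or incoherence condition. Suppose that the parameters are bounded and Lipschitz in a scalar confounder, the graphs have bounded degree, and $\log^3(np)\le n$. Then the error per edge from $n$ observations is $O(\sqrt{\log p/n}+(\log p)/p)$, which is minimax up to a factor $\log\log(np)$. This estimator uses exhaustive search. When in addition the data are centered and the confounding is pervasive, a polynomial-time variant attains the minimax entrywise rate $n^{-1/2}+p^{-1}$ up to logarithms.

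## 1 INTRODUCTION

Physiological signals such as head motion distort the networks estimated from brain imaging (Laumann et al., 2016). Geng, Kolar and Koyejo (2018) placed this distortion in the graph itself. In their model the precision matrix is $\Omega^0+R(G)$, where $G$ is a confounder and $\mathbb E R(G)=0$. By smoothing over the recorded values of $G$, they estimate $\Omega^0$ at rate $\sqrt{\log p}\,n^{-2/5}$. This requires knowing which confounders matter and having measured them. We ask what can be learned when $G$ is not recorded at all.

Second moments do not suffice. Let $A$ be the adjacency matrix of $p/3$ disjoint two-edge paths, let $G$ be uniform on $[0,1]$, and take mean zero and precision $I+(G-\frac12)A/2$. Then $\Omega^0=I$ has no edges. Yet the covariance of the data equals that of an unconfounded model with $p/3$ edges of constant strength, each joining the ends of a path.

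Nevertheless, almost the whole graph can be recovered. If the confounder has little effect on the data, it causes little bias. If it has a large effect, each observation reveals its value. One inequality covers both cases and everything between them. Our contributions are as follows.

- We bound the gap between $\Omega^0$ and an identified matrix by a mutual information, assuming only that the precision matrices are bounded (Theorem 1).
- For sparse, well-conditioned models, we give an estimator that adapts to the unknown complexity of the confounder (Theorem 2). For a scalar Lipschitz confounder and moderate degree, it is minimax up to $\log\log(np)$ (Theorem 3). Once $p\ge\sqrt{n\log p}$, its error per edge is of the order that is unavoidable without any confounding.
- For centered data and a pervasive scalar confounder, we give a polynomial-time estimator with entrywise guarantees. It is nearly minimax for bounded degree, and it yields confidence intervals when $p$ is somewhat larger than $\sqrt n$ (Theorems 4 and 5).

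Section 2 sets up the model and Section 3 reviews related ones. Section 4 defines the estimators, Section 5 gives their guarantees, and Section 6 concludes. The remaining proofs are in the supplements.

## 2 GRAPHICAL MODELING OF UNMEASURED CONFOUNDERS

Let $(Z_i,G_i)$, $i\le n$, be independent copies of $(Z,G)$, where $Z\in\mathbb R^p$, $p\ge2$, and
$$Z\mid G=g\ \sim\ N(\mu(g),\Sigma(g)),\qquad \Omega(g)=\Sigma(g)^{-1}=\Omega^0+R(g),\qquad \mathbb E R(G)=0 .$$
Only $Z_1,\dots,Z_n$ are observed. The functions $\mu$ and $\Omega$ and the law of $G$ are unknown.

Write $\theta=\theta(G)=(\mu(G),\Omega(G))$, let $\phi_\theta$ be the Gaussian density, and let $S_\theta(z)=\Omega(z-\mu)$ be its negative score. The vector $S=S_\theta(Z)$ satisfies $\mathbb E SS^\top=\Omega^0$, but it is not observable. If $f$ is the density of $Z$, then $s=-\nabla\log f$ satisfies $s(Z)=\mathbb E[S\mid Z]$. The Fisher information matrix
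$$J=\mathbb E\,s(Z)s(Z)^\top$$
depends only on the observed law. Let $I(G;Z)$ denote mutual information, in nats.

**Theorem 1.** Let $G$ take values in any space, and suppose that $0\prec\Omega(g)\preceq\Lambda I$ for all $g$. Then
$$\Omega^0-J\succeq0\qquad\text{and}\qquad \operatorname{tr}(\Omega^0-J)\le 8\Lambda\, I(G;Z).$$

The bound has no explicit dependence on $p$. For a mixture of $K$ Gaussians it is at most $8\Lambda\log K$. For a $d$-dimensional confounder satisfying Assumptions 1 and 2 below, it is $O(d\log p)$. By comparison, $\Omega^0-\operatorname{Cov}(Z)^{-1}$ has trace of order $p$ in the example of Section 1.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{L_1}$ for the operator norm, the Frobenius norm and the largest column $\ell_1$ norm. Entrywise norms are $|\cdot|_q$. Put $\ell=\log(np)$ and
$$\rho^2(\theta,\theta')=\|\Omega-\Omega'\|_F^2+|\mu-\mu'|_2^2.$$
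For $L\ge1$, let $\bar\Theta$ be the set of $(\mu,\Omega)$ with $|\mu|_\infty\le L$, $\Omega\succeq I/L$ and $\|\Omega\|_{L_1}\le L$. Let $\Theta\subset\bar\Theta$ also require at most $k$ nonzero entries in each column of $\Omega$. Constants $C,c>0$ depend only on $L$ and may change from line to line.

## 3 RELATED MODELS

Geng et al. (2018, 2019) let the confounder act on the precision matrix, but they observe it. Latent variable graphical models hide the confounder, but let it act only through a shift of the mean (Chandrasekaran et al., 2012; Wang et al., 2021). For a linear Gaussian latent variable, $J=\operatorname{Cov}(Z)^{-1}$, and $J=\Omega^0-(\Omega^0-J)$ is the sparse minus low-rank decomposition of Chandrasekaran et al. Theorem 1 extends it to nonlinear confounders that also change the edges, with trace in place of rank.

Methods for finite mixtures of graphical models recover the components under rank, separation or initialization conditions (Anandkumar et al., 2012; Hao et al., 2018). Bruni and Koch (1985) and Nguyen and Nguyen (2026) ask when a continuous Gaussian mixture determines its mixing law. We need no such result, and in our class even $\Omega^0$ can fail to be identified.

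The closest statistical idea is that of Bonhomme et al. (2022), who approximate continuous unobserved heterogeneity in panel data by clusters. Their rates contain analogues of the three terms in (4) below. They assume that known moments determine the hidden variable, and Theorem 2 makes no such assumption. A threshold near $p=\sqrt n$ also appears in regression on estimated factors (Bai and Ng, 2006).

Several ingredients are classical. The ordering $J\preceq\Omega^0$ is the missing information principle (Louis, 1982); see Eskenazis and Gavalakis (2024) for Gaussian mixtures. When the covariance is a fixed multiple of $I$, a trace bound follows from the I-MMSE relation (Guo et al., 2005). To our knowledge, the bound for varying covariances is new. Our correction step combines score matching (Hyvärinen, 2005) with the de-sparsified estimator of Janková and van de Geer (2015). Lemma 4 uses the coding argument of Barron and Cover (1991), and the distance in Section 4.3 adapts an idea of Zhang et al. (2017).

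## 4 ESTIMATION THROUGH THE FISHER INFORMATION

We split the sample into folds of equal size $m$: two folds in Section 4.2 and five in Section 4.3. For simplicity, $n$ is a multiple of ten. The earlier folds produce a *codebook* $\hat\theta_j=(\hat\mu_j,\hat\Omega_j)\in\bar\Theta$, $j\le K$. The last fold turns it into an estimate.

### 4.1 FROM A CODEBOOK TO AN ESTIMATE

Define
$$W_j(z)=\frac{\phi_{\hat\theta_j}(z)}{\sum_{j'}\phi_{\hat\theta_{j'}}(z)},\qquad \hat S_j=S_{\hat\theta_j},\qquad \hat s=\sum_jW_j\hat S_j .$$
Since $\nabla W_j=W_j(\hat s-\hat S_j)$, the Jacobian $\nabla\hat s$ is symmetric, and
$$Y:=2\nabla\hat s-\hat s\hat s^\top=2\sum_jW_j\big(\hat\Omega_j-\hat S_j\hat S_j^\top\big)+\hat s\hat s^\top. \tag{1}$$
Let $\hat J$ be the average of $Y(Z_i)$ over the last fold, with entries clipped to $[-2L,2L]$.

Call a symmetric subset of $[p]^2$ a *$k$-pattern* if it has at most $k$ elements in each column. The sparse estimate $\hat\Omega^0$ is the restriction of $\hat J$ to a $k$-pattern $\hat H$ that maximizes $\sum_{(a,b)\in H}|\hat J_{ab}|$.

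### 4.2 THE GENERAL CODEBOOK

Let $\Theta'$ be a maximal $1$-separated subset of $(\Theta,\rho)$. Counting supports and comparing volumes gives $\log|\Theta'|\le Cpk\log p$. Choose $K\ge1$ and $\hat\theta_1,\dots,\hat\theta_K\in\Theta'$ to maximize
$$\sum_{i\in I_1}\max_j\log\phi_{\hat\theta_j}(Z_i)-4\operatorname{pen}(K),\qquad \operatorname{pen}(K)=K\log(2|\Theta'|)+m\log K, \tag{2}$$
where $I_1$ is the first fold. This rule uses $k$ and $L$, but nothing about the confounder.

### 4.3 A POLYNOMIAL-TIME CODEBOOK

This construction is for centered data. Put $y(z,z')=(z^\top z')^2/p$, and for $l\in I_2$ define
$$Q_l=\frac1{mp}\sum_{i\in I_1}y(Z_i,Z_l)Z_iZ_i^\top,\qquad D(z,z')^2=\frac1m\sum_{l\in I_2}(z^\top Q_lz-z'^\top Q_lz')^2 .$$
The distance $D$ stands in for the distance between confounder values. Let
$$\delta=p^{-1}+n^{-1},\qquad \gamma=\ell^{3/2}\sqrt\delta,\qquad h=C_1\{\gamma+(\ell/n)^{1/3}\}.$$
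Each $j\in I_3$ gives one codeword with $\hat\mu_j=0$, as follows.

1. With $w_j(z)=(1-D(z,Z_j)/h)_+$, compute $\hat\Sigma_j=\sum_{i\in I_4}w_j(Z_i)Z_iZ_i^\top/\sum_{i\in I_4}w_j(Z_i)$.
2. For each column $a$, minimize $|\omega|_1$ subject to $|\hat\Sigma_j\omega-e_a|_\infty\le C_2h$. This is CLIME (Cai et al., 2011).
3. Obtain $\hat\Omega_j$ by projecting the result onto the convex set $\{\Omega:(0,\Omega)\in\bar\Theta\}$ in the norm $\max_a|Me_a|_2$.

If a step is undefined, set $\hat\Omega_j=I$. The constants $C_1$ and then $C_2$ are chosen large enough in terms of $L$.

## 5 CONSISTENT ESTIMATION

### 5.1 ASSUMPTIONS

**Assumption 1.** For every $g$, $\theta(g)\in\Theta$. Each column of $\Omega^0$ has at most $k$ nonzero entries.

The support of $\Omega(g)$ may change with $g$. The eigenvalue and $L_1$ bounds follow Geng et al. (2018), while exact sparsity is an additional requirement.

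We say that $G$ has *resolution* $(N,\epsilon)$ if its range can be split into $N$ measurable cells such that $\rho(\theta(g),\theta(g'))\le\sqrt p\,\epsilon$ whenever $g$ and $g'$ share a cell. A mixture of $N$ Gaussians has resolution $(N,0)$.

**Assumption 2.** $G$ has an arbitrary law on a set $\mathcal G\subseteq[0,1]^d$, and $\rho(\theta(g),\theta(g'))\le L\sqrt p\,|g-g'|_\infty$ on $\mathcal G$.

This gives resolution $(M^d,L/M)$ for every integer $M\ge1$. The next assumption is used only in Theorems 4 and 5. Let $\kappa(g,u)=\operatorname{tr}\{\Sigma(g)\Sigma(u)\}/p$.

**Assumption 3** (pervasive confounding). The mean is zero. $G$ takes values in $[0,1]$ or in a circle of length one, with density in $[1/L,L]$. For all $g,g'$,
$$\|\Omega(g)-\Omega(g')\|\le L|g-g'|,\qquad \mathbb E\{\kappa(g,G)-\kappa(g',G)\}^2\ge|g-g'|^2/L .$$

The last condition says that a change in $G$ is felt across a constant fraction of the network.

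### 5.2 CONVERGENCE RATES

Our first loss is the absolute error per edge, $\mathcal L=|\hat\Omega^0-\Omega^0|_1/(pk)$.

**Theorem 2.** Suppose that Assumption 1 holds, $\ell^3\le n$, and $G$ has resolution $(N,\epsilon)$. Use the codebook (2). With probability at least $1-C/(np)$, there are numbers $v_1,\dots,v_p\ge0$ such that
$$|\hat J_{ab}-\Omega^0_{ab}|\le C\big(\sqrt{\ell/n}+v_a+v_b\big)\quad\text{for all }a,b, \tag{3}$$
$$\frac1p\sum_av_a\le C\xi,\qquad\text{where}\quad \xi=\frac{\log(2N)}p+\epsilon^2+\frac{kN\ell}n. \tag{4}$$
Moreover, $\mathbb E\mathcal L\le C(\sqrt{\ell/n}+\xi)$. Under Assumption 2,
$$\mathbb E\mathcal L\le C\left\{\sqrt{\frac{\log p}n}+\frac{d\log p}p+\Big(\frac{k\ell}n\Big)^{2/(d+2)}\right\}. \tag{5}$$

Suppose that the nonzero entries of $\Omega^0$ have magnitude at least $\beta$, a large enough multiple of $\sqrt{\ell/n}$. By (3) and (4), thresholding $\hat J$ at $\beta/2$ recovers the signed graph on all but $Cp\xi/\beta$ nodes. Under Assumption 2 with $n\ge k\ell p^{1+d/2}$, that is at most $Cd(\log p)/\beta$ nodes, however strong the confounding is. The theorem does not say which nodes these are.

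**Theorem 3.** Let $L\ge2$, $k\ge3$, $dk\le\sqrt p$ and $k^2\log p\le n$. Over the models satisfying Assumptions 1 and 2,
$$\inf_{\hat\Omega^0}\sup\mathbb E\mathcal L\ge c\left\{\sqrt{\frac{\log p}n}+\frac dp\Big(1+\frac{\log p}{\log\ell}\Big)\right\}.$$
The first term is present even without confounding. The term $d/p$ is witnessed by two analytic models under which $Z$ has exactly the same law.

Take $d=1$, $L\ge2$, $\ell^3\le n$ and $3\le k\le\min\{\sqrt p,(n/\ell)^{1/4}\}$. Then the first term of (5) and $1/p$ together dominate the third. The minimax risk is therefore
$$\sqrt{\frac{\log p}n}+\frac{\log p}p$$
up to a factor $\log\log(np)$, which affects only the second term.

Pervasive confounding leaves no exceptional nodes. Put $\Delta_n=k\ell^4(p^{-1}+n^{-2/3})$.

**Theorem 4.** Suppose that Assumptions 1 and 3 hold, and use the codebook of Section 4.3. With probability at least $1-C/(np)$,
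$$|\hat J-\Omega^0|_\infty\le C\big(\sqrt{\ell/n}+\Delta_n\big).$$
Let $\bar J$ be the average of $\hat J$ over the five cyclic rotations of the folds. If $\sqrt n\,\Delta_n\to0$, then for any entry $(a,b)$,
$$\frac{\sqrt n(\bar J_{ab}-\Omega^0_{ab})}{\sigma_{ab}}\Rightarrow N(0,1),\qquad \sigma_{ab}^2=\operatorname{Var}\Omega_{ab}(G)+\mathbb E\{\Omega_{aa}(G)\Omega_{bb}(G)+\Omega_{ab}(G)^2\}.$$
The same holds with $\sigma_{ab}^2$ replaced by the sample variance of the $n$ values $Y_{ab}(Z_i)$.

This is the variance of $2\Omega_{ab}(G)-S_aS_b$, the one-step statistic of an oracle that knows $G$ and $\Omega(\cdot)$. Theorem 4 thus supplies edge inference under confounding, which Geng et al. (2018) left open, without using the confounder.

**Theorem 5.** Let $k\ge3$ and $p\ge6$, and let $L$ exceed an absolute constant. Over the models satisfying Assumptions 1 and 3,
$$\inf_{\hat\Omega^0}\sup\mathbb E|\hat\Omega^0-\Omega^0|_\infty\ge c\left\{\frac1{\sqrt n}+\frac1{\ell(p+\ell)}\right\}.$$

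The models in the proof have a circular confounder. For bounded $k$, Theorems 4 and 5 give the minimax rate $n^{-1/2}+p^{-1}$ up to powers of $\ell$.

### 5.3 MAIN STEPS OF THE PROOF

The key fact is that two Gaussians cannot have very different scores where they overlap.

**Lemma 1.** If $0\prec\Omega,\Omega'\preceq\Lambda I$, then
$$\int\sqrt{\phi_\theta\phi_{\theta'}}\,\exp\Big\{\frac{|S_\theta-S_{\theta'}|_2^2}{16\Lambda}\Big\}\,dz\le1 .$$

*Proof.* Let $\bar\Omega=(\Omega+\Omega')/2$ and $z_0=\bar\Omega^{-1}(\Omega\mu+\Omega'\mu')/2$. Change variables to $x=O\bar\Omega^{1/2}(z-z_0)$. For a suitable orthogonal $O$, the two negative scores in $x$ are $(I\pm T)x\mp\eta$, where $\eta\in\mathbb R^p$, $T=\operatorname{diag}(t_i)$ and $|t_i|<1$. Since $\bar\Omega\preceq\Lambda I$, we have $|S_\theta-S_{\theta'}|_2^2\le4\Lambda|Tx-\eta|_2^2$.

The geometric mean of the two densities is the standard normal density times
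$$\prod_i(1-t_i^2)^{1/4}\exp\{-\eta_i^2/(2-2t_i^2)\}.$$
For a standard normal $x_i$,
$$\mathbb E\exp\{(t_ix_i-\eta_i)^2/4\}=(1-t_i^2/2)^{-1/2}\exp\{\eta_i^2/(4-2t_i^2)\}.$$
In each coordinate the product of these factors is at most one, because $1-t^2\le(1-t^2/2)^2$ and $4-2t^2\ge2-2t^2$. ∎

**Lemma 2.** Let $\tilde f=\int\phi_{\theta'}\,\tilde\pi(d\theta')$ be any Gaussian mixture. Given $(Z,G)$, draw $\theta'$ from the law $\phi_{\theta'}(Z)\tilde\pi(d\theta')/\tilde f(Z)$. Suppose that $F(\theta,\theta',z)\ge0$ satisfies $\int\sqrt{\phi_\theta\phi_{\theta'}}\,e^F dz\le1$ for all $\theta,\theta'$. Then, whenever the right side is finite,
$$\mathbb EF\le\frac12\,\mathbb E\log\frac{\phi_\theta(Z)}{\tilde f(Z)}+\frac12\,\mathbb E\log\frac{\phi_{\theta'}(Z)}{\tilde f(Z)}.$$

*Proof.* Let $\pi$ be the law of $\theta$. The triple $(\theta,\theta',Z)$ has density $\phi_\theta\phi_{\theta'}/\tilde f$ with respect to $\pi\otimes\tilde\pi\otimes dz$. Hence $\mathbb E[e^F\tilde f/\sqrt{\phi_\theta\phi_{\theta'}}]\le1$. Apply Jensen's inequality. ∎

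*Proof of Theorem 1.* Since $s(Z)=\mathbb E[S\mid Z]$, we have $\Omega^0-J=\mathbb E\operatorname{Cov}(S\mid Z)\succeq0$. Take $\tilde\pi=\pi$ in Lemma 2. Given $Z$, the parameters $\theta$ and $\theta'$ are then independent with the same law. Thus
$$\mathbb E|S_\theta(Z)-S_{\theta'}(Z)|_2^2=2\operatorname{tr}(\Omega^0-J),$$
and both expectations on the right of Lemma 2 equal $I(G;Z)$. Lemma 1 allows $F=|S_\theta-S_{\theta'}|_2^2/(16\Lambda)$. ∎

Let $B(\theta,\theta')=-\log\int\sqrt{\phi_\theta\phi_{\theta'}}$. On $\bar\Theta$, the Gaussian formulas give
$$B\ge c\rho^2,\qquad \mathrm{KL}(\phi_\theta\|\phi_{\theta'})\le C\rho^2,\qquad \rho^2\le Cp. \tag{6}$$
For every density $\tilde f$ we have $I(G;Z)\le\mathbb E\,\mathrm{KL}(\phi_\theta\|\tilde f)$. The uniform mixture with one component from each cell therefore gives $I(G;Z)\le\log N+Cp\epsilon^2$. Under Assumption 2, the choice $M=\lceil\sqrt p\rceil$ yields the bound $O(d\log p)$ announced in Section 2.

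For a fixed codebook, and with expectations over a fresh $(Z,G)$, define
$$\mathcal D=\mathbb E\min_j\rho^2(\theta,\hat\theta_j),\qquad V_a=\sum_jW_j(Z)\{S_a-\hat S_{ja}(Z)\}^2,\qquad v_a=\mathbb EV_a .$$

**Lemma 3.** Suppose that Assumption 1 holds and $\ell^3\le n$. Fix a codebook in $\bar\Theta$ that does not depend on the last fold. Then:

(i) $\sum_av_a+\mathbb E\sum_jW_j(Z)\rho^2(\theta,\hat\theta_j)\le C(\mathcal D+\log K)$;

(ii) $|\mathbb EY_{ab}(Z)-\Omega^0_{ab}|\le\sqrt{v_av_b}$;

(iii) inequality (3) holds with probability at least $1-C/(np)$.

**Lemma 4.** Under the conditions of Theorem 2, the codebook (2) satisfies $\mathcal D+\log K\le Cp\xi$ with probability at least $1-C/(np)$.

*Proof of Theorem 2.* Lemmas 3 and 4 give (3) and (4). Let $E=\hat J-\Omega^0$, and let $H^0$ be the support of $\Omega^0$. By the optimality of $\hat H$,
$$\sum_{H^0\setminus\hat H}|\hat J_{ab}|\le\sum_{\hat H\setminus H^0}|\hat J_{ab}|=\sum_{\hat H\setminus H^0}|E_{ab}|.$$
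Hence, with the maximum taken over $k$-patterns,
$$|\hat\Omega^0-\Omega^0|_1\le3\max_H\sum_H|E_{ab}|\le Ck\Big(p\sqrt{\ell/n}+\sum_av_a\Big).$$
Since $\mathcal L\le C$ always, the bound in expectation follows.

Inequality (5) is trivial if $k\ell>n$. Otherwise take $M=\lfloor\min\{\sqrt p,(n/(k\ell))^{1/(d+2)}\}\rfloor$. Finally, $\sqrt{\ell/n}\le C(\sqrt{\log p/n}+1/p)$, as one sees by treating $p\ge n^{1/3}$ and $p<n^{1/3}$ separately. ∎

## 6 CONCLUSION

In a large sparse Gaussian network, a low-dimensional Lipschitz confounder can conceal only a small part of the mean graph, even when it is unmeasured and changes every edge. For a scalar confounder we determined its cost per edge up to an iterated logarithm.

Three questions remain open. We do not know whether the rate of Theorem 2 is attainable in polynomial time without pervasiveness. For $d\ge3$, we have no lower bound matching the last term of (5). Finally, Theorem 5 concerns Lipschitz dependence, and more smoothness may permit a faster entrywise rate than $1/p$.

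## References

- A. Anandkumar, D. Hsu, F. Huang and S. Kakade. Learning mixtures of tree graphical models. *NIPS*, 2012.
- J. Bai and S. Ng. Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. *Econometrica*, 2006.
- A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.
- S. Bonhomme, T. Lamadon and E. Manresa. Discretizing unobserved heterogeneity. *Econometrica*, 2022.
- C. Bruni and G. Koch. Identifiability of continuous mixtures of unknown Gaussian distributions. *Ann. Probab.*, 1985.
- T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA*, 2011.
- V. Chandrasekaran, P. Parrilo and A. Willsky. Latent variable graphical model selection via convex optimization. *Ann. Statist.*, 2012.
- A. Eskenazis and L. Gavalakis. On the entropy and information of Gaussian mixtures. *Mathematika*, 2024.
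- S. Geng, M. Kolar and O. Koyejo. Joint nonparametric precision matrix estimation with confounding. arXiv:1810.07147, 2018.
- S. Geng, M. Yan, M. Kolar and O. Koyejo. Partially linear additive Gaussian graphical models. *ICML*, 2019.
- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- B. Hao, W. Sun, Y. Liu and G. Cheng. Simultaneous clustering and estimation of heterogeneous graphical models. *JMLR*, 2018.
- A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.
- J. Janková and S. van de Geer. Confidence intervals for high-dimensional inverse covariance estimation. *Electron. J. Stat.*, 2015.
- T. Laumann et al. On the stability of BOLD fMRI correlations. *Cerebral Cortex*, 2016.
- T. Louis. Finding the observed information matrix when using the EM algorithm. *JRSS B*, 1982.
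- N. N. Nguyen and X. Nguyen. Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- K. Wang, A. Franks and S.-Y. Oh. Learning Gaussian graphical models with latent confounders. arXiv:2105.06600, 2021.
- Y. Zhang, E. Levina and J. Zhu. Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, 2017.

## Supplements

Call an event *negligible* if its probability is at most $C(np)^{-A}$, where the fixed exponent $A$ can be made as large as needed by enlarging constants. The variables that we truncate have moments polynomial in $np$. Removing a negligible event therefore changes their expectations by at most $C(np)^{-2}$.

We use two standard bounds (Vershynin, 2018), each valid outside a negligible event. For $x\sim N(0,I)$, a symmetric matrix $M$ and a vector $u$,
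$$|x^\top Mx-\operatorname{tr}M+u^\top x|\le C\{\sqrt\ell\,(\|M\|_F+|u|_2)+\ell\|M\|\}. \tag{7}$$
For independent centered Gaussian vectors with covariances at most $LI$,
$$\Big\|\frac1m\sum_{i=1}^mZ_iZ_i^\top\Big\|\le C\Big(1+\frac{p+\ell}m\Big). \tag{8}$$

### Proof of Lemma 3

(i) Apply Lemma 2 with $\tilde\pi$ uniform on the codebook, so that $\theta'=\hat\theta_j$ with probability $W_j(Z)$. We have $\tilde f\ge\phi_{\hat\theta_j}/K$ for every $j$. By (6), the first expectation on the right is thus at most $\log K+C\mathcal D$, and the second is at most $\log K$. Use $F=|S_\theta-S_{\theta'}|_2^2/(16L)$, and then $F=B(\theta,\theta')$.

(ii) Gaussian integration by parts, given $G$, yields $\mathbb E[S_a\hat s_b]=\mathbb E[\partial_a\hat s_b]$. Therefore
$$\mathbb EY=\Omega^0-\mathbb E(S-\hat s)(S-\hat s)^\top .$$
By Jensen's inequality, $(S_a-\hat s_a)^2\le V_a$. Now apply Cauchy–Schwarz.

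(iii) By (1),
$$|Y_{ab}|\le2L+\tfrac32\sum_jW_j(\hat S_{ja}^2+\hat S_{jb}^2)\le C(1+S_a^2+S_b^2+V_a+V_b).$$
Also, $|S_a|$ and all $|\hat S_{ja}|$ are at most $L(|Z|_\infty+L)$. Outside a negligible event, $|Z|_\infty^2\le C\ell$, so that $|Y_{ab}|$ and $V_a$ are at most $C\ell$. Given $G$, the variable $S_a$ is centered Gaussian with variance at most $L$. The truncated $Y_{ab}$ thus has second moment at most $C\{1+\ell(v_a+v_b)\}$.

Bernstein's inequality and a union bound show that all entries of the average deviate from their means by at most
$$C\Big\{\sqrt{\ell/n}+\ell\sqrt{(v_a+v_b)/n}+\ell^2/n\Big\}\le C\big(\sqrt{\ell/n}+v_a+v_b\big).$$
The last step uses $\ell^3\le n$. Add (ii), and note that clipping cannot increase the error. ∎

### Proof of Lemma 4

Condition on the $G_i$, and write $\theta_i=\theta(G_i)$. For any fixed codebook and any fixed labels $j(i)$,
$$\mathbb E\prod_{i\in I_1}\sqrt{\frac{\phi_{\hat\theta_{j(i)}}(Z_i)}{\phi_{\theta_i}(Z_i)}}=\exp\Big\{-\sum_iB(\theta_i,\hat\theta_{j(i)})\Big\}.$$
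There are $|\Theta'|^KK^m$ such choices of size $K$, and $\sum_K|\Theta'|^KK^me^{-\operatorname{pen}(K)}=1$. By Markov's inequality, with probability at least $1-e^{-\ell}$ every choice satisfies
$$\sum_iB(\theta_i,\hat\theta_{j(i)})\le\frac12\sum_i\log\frac{\phi_{\theta_i}(Z_i)}{\phi_{\hat\theta_{j(i)}}(Z_i)}+\operatorname{pen}(K)+\ell .$$

For each cell, choose a point of $\Theta'$ within $\sqrt p\,\epsilon+1$ of all its parameters. Let $\theta_i^*$ be the point chosen for the cell of $G_i$. Compare the maximizer of (2), labeled by maximum likelihood, with this codebook of size $N$. We obtain
$$\sum_iB(\theta_i,\hat\theta_{j(i)})+\operatorname{pen}(K)\le\frac12\sum_i\log\frac{\phi_{\theta_i}(Z_i)}{\phi_{\theta^*_i}(Z_i)}+2\operatorname{pen}(N)+\ell .$$

The sum on the right is a quadratic polynomial in a standard Gaussian vector. Its mean is at most $Cm(p\epsilon^2+1)$ by (6). In the notation of (7), $\|M\|\le C$ and $\|M\|_F^2+|u|_2^2\le Cm(p\epsilon^2+1)$. The sum is therefore at most $C\{m(p\epsilon^2+1)+\ell\}$ outside a negligible event. With $e(g)=\min_j\rho^2(\theta(g),\hat\theta_j)$, this gives
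$$\frac1m\sum_ie(G_i)+\log K\le Cp\xi .$$

It remains to pass to $\mathcal D=\mathbb Ee(G)$. Call a cell heavy if its probability is at least $16\ell/m$. By Chernoff's bound, with probability at least $1-e^{-\ell}$ every heavy cell receives at least half its expected number of observations. Within a cell, $e(g)\le2e(g')+2p\epsilon^2$. Heavy cells thus contribute at most $4m^{-1}\sum_ie(G_i)+2p\epsilon^2$ to $\mathcal D$. The other cells contribute at most $CpN\ell/m$, by (6). ∎

### Proof of Theorem 4

By clipping, we may assume that $\Delta_n$ is smaller than any given constant. Then $\ell\delta$ and $h$ are small, and $\ell^3\le n$. The bounds below hold outside negligible events.

**Step 1: the distance.** For $i\in I_1$ and $l\in I_2$, we have $|Z_i|_2^2,|Z_l|_2^2\le Cp$ and $y(Z_i,Z_l)\le C\ell$. Together with (8), this gives
$$\operatorname{tr}Q_l\le C\ell,\qquad\|Q_l\|\le C\ell\delta,\qquad\|Q_l\|_F^2\le C\ell^2\delta .$$
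For a fresh observation, (7) then gives $|Z^\top Q_lZ-\operatorname{tr}\{Q_l\Sigma(G)\}|\le C\gamma$.

Put $\kappa_2(g,u)=\mathbb E\{\kappa(g,G)\kappa(G,u)\}$. In the expression
$$\operatorname{tr}\{Q_l\Sigma(g)\}=\frac1m\sum_{i\in I_1}y(Z_i,Z_l)\,\frac{Z_i^\top\Sigma(g)Z_i}p$$
we make three replacements.

- By (7), replace the last factor by $\kappa(g,G_i)$, at total cost $C\ell\sqrt{\ell/p}$.
- Given $Z_l$, the summands are now independent and subexponential. Replace their average by its mean $Z_l^\top\mathbb E\{\kappa(g,G)\Sigma(G)\}Z_l/p$, at cost $C\sqrt{\ell/n}$.
- By (7), replace this mean by $\kappa_2(g,G_l)$, at cost $C\sqrt{\ell/p}$.

A grid of mesh $1/(np)$ and Lipschitz continuity make these bounds uniform in $g$. Hence
$$\max_l|Z^\top Q_lZ-\kappa_2(G,G_l)|\le C\gamma .$$

Use the Frobenius inner product, and let $x(g)=\Sigma(g)/\sqrt p$, $\mathcal T=\mathbb E\,x(G)\otimes x(G)$ and $u=x(g)-x(g')$. Assumption 3 gives $\|u\|_F\le C|g-g'|$ and $\langle u,\mathcal Tu\rangle\ge|g-g'|^2/L$. By Jensen's inequality in the eigenbasis of $\mathcal T$,
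$$\mathbb E\{\kappa_2(g,G)-\kappa_2(g',G)\}^2=\langle u,\mathcal T^3u\rangle\ge\frac{\langle u,\mathcal Tu\rangle^3}{\|u\|_F^4}\ge c|g-g'|^2 .$$

The functions $\{\kappa_2(g,\cdot)-\kappa_2(g',\cdot)\}^2/|g-g'|^2$ are uniformly bounded and uniformly Lipschitz. By the Dvoretzky–Kiefer–Wolfowitz inequality, their averages over $I_2$ are all within $C\sqrt{\ell/n}$ of their means. Thus, for $j\in I_3$ and a fresh observation,
$$c|G-G_j|-C\gamma\le D(Z,Z_j)\le C|G-G_j|+C\gamma. \tag{9}$$

**Step 2: local covariances.** Condition on the first three folds. For large $C_1$, (9) shows that $w_j(Z)\ge1/2$ when $|G-G_j|\le ch$, and that $D(Z,Z_j)>h$ when $|G-G_j|>Ch$. In particular, $\mathbb Ew_j\asymp h$.

The weight depends on $Z$, which causes a selection bias. Integration by parts gives
$$\mathbb E[w_j(Z)\{Z_aZ_b-\Sigma_{ab}(G)\}]=\mathbb E[Z_b\,e_a^\top\Sigma(G)\nabla w_j(Z)].$$
The integrand vanishes almost surely on $\{D(Z,Z_j)>h\}$. Elsewhere it is at most
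$$\frac2h|Z_b|\max_l|e_a^\top\Sigma(G)Q_lZ|\le\frac{C\ell^2\delta}h\le Ch .$$
So the expectation is $O(h^2)$. Replacing $\Sigma(G)$ by $\Sigma(G_j)$ costs another $O(h^2)$.

The variable $w_j(Z)\{Z_aZ_b-\Sigma_{ab}(G_j)\}$ has variance at most $Ch$ and can be truncated at $C\ell$. By Bernstein's inequality, its average over $I_4$ is
$$O\big(h^2+\sqrt{h\ell/n}+\ell^2/n\big)=O(h^2).$$
Likewise, the average of $w_j$ is at least $ch$. Hence $|\hat\Sigma_j-\Sigma(G_j)|_\infty\le Ch$ for all $j$.

**Step 3: the codewords.** For large $C_2$, the true column $\omega=\Omega(G_j)e_a$ is feasible for CLIME. So the solution satisfies $|\hat\omega|_1\le|\omega|_1\le L$. For $u=\hat\omega-\omega$, it follows that $|\Sigma(G_j)u|_\infty\le Ch$ and $|u|_1\le2\sqrt k\,|u|_2$. Then
$$|u|_2^2/L\le u^\top\Sigma(G_j)u\le Ch\sqrt k\,|u|_2 .$$
Projection at most doubles the error, so
$$\max_{j,a}|\{\hat\Omega_j-\Omega(G_j)\}e_a|_2\le r:=C\sqrt k\,h .$$
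Every $g$ lies within $h$ of some $G_j$. Therefore $\mathcal D\le Cpr^2$.

**Step 4: bounds at each node.** By Cauchy–Schwarz, Assumptions 1 and 3 imply $\|\Omega(g)-\Omega(g')\|_F\ge c\sqrt p\,|g-g'|$. Thus $d_{ja}:=|\{\Omega(G)-\hat\Omega_j\}e_a|_2$ satisfies
$$d_{ja}\le L|G-G_j|+r\le C\{\rho(\theta,\hat\theta_j)/\sqrt p+r\}.$$
Lemma 3(i) and $\log K\le\ell\le pr^2$ now give $\mathbb E\sum_jW_jd_{ja}^2\le Cr^2$.

Given $G$, each $S_a-\hat S_{ja}(Z)$ is centered Gaussian with variance at most $Ld_{ja}^2$. Its square is therefore at most $C\ell d_{ja}^2$, simultaneously for all $j$. Hence $v_a\le C\ell r^2\le C\Delta_n$ for every $a$. Lemma 3(iii) proves the first claim.

**Step 5: the normal limit.** Let $U=2\Omega(G)-SS^\top$. It has mean $\Omega^0$, and $\operatorname{Var}U_{ab}=\sigma_{ab}^2\ge L^{-2}$. By (1),
$$Y-U=2\sum_jW_j\{\hat\Omega_j-\Omega(G)\}-2\sum_jW_j(\hat S_j-\hat s)(\hat S_j-\hat s)^\top+SS^\top-\hat s\hat s^\top .$$
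After the truncation used in Lemma 3, the $(a,b)$ entries of the three parts have second moments $O(r^2)$, $O(\ell\Delta_n)$ and $O(\ell\Delta_n)$. These tend to zero. By Lemma 3(ii), the mean of $Y_{ab}-U_{ab}$ is $O(\Delta_n)=o(n^{-1/2})$.

In each rotation, the averages of $Y_{ab}$ and $U_{ab}$ over the last fold thus differ by $o_P(n^{-1/2})$. Clipping is inactive with probability tending to one. Since $U_{ab}$ has a bounded fourth moment, Lyapunov's theorem applies to its average over the whole sample. The same second moment bounds show that the sample variance is consistent. ∎

### A Four-Node Construction

Both lower bounds use the following pair of families. For $\sigma=\pm1$ and $0<\alpha\le1/8$, define a $4\times4$ precision matrix by
$$x^\top A_\sigma(t)x=|x|_2^2+\tfrac12x_1x_3+2\alpha\{(x_1x_3+\sigma x_2x_4)\cos t+(x_2x_3-\sigma x_1x_4)\sin t\}.$$
Its eigenvalues lie in $[5/8,11/8]$ and its $L_1$ norm is below $2$. Each column has at most three nonzero entries. Let $w(t)\propto\det A_\sigma(t)^{-1/2}$ be a probability density on $[0,2\pi)$, extended periodically.

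**Lemma 5.** The density $w$ does not depend on $\sigma$, and it lies between two positive absolute constants. Moreover:

(i) Let $T$ have density $w$, or let it take the values $2\pi i/M$, $0\le i<M$, with probabilities proportional to $w$, where $M\ge3$. Then $\mathbb EA_\sigma(T)_{24}=\sigma\beta$ for some $\beta\ge c\alpha^2$.

(ii) We have $w(t)\phi_{(0,A_\sigma(t))}(x)=\sum_{j\in\mathbb Z}F_{\sigma,j}(x)e^{ijt}$, where $F_{+,0}=F_{-,0}$ and $\int|F_{\sigma,j}|\,dx\le C2^{-|j|}$.

*Proof.* Direct computation gives
$$\det A_\sigma(t)=\tfrac{15}{16}-2\alpha^2-\tfrac\alpha2\cos t+\alpha^2\big(\tfrac14\cos t+\alpha\big)^2 .$$
This is free of $\sigma$, and its derivative in $\cos t$ is at most $-\alpha/4$. So $w$ increases in $\cos t$ with slope at least $c\alpha$. Under either uniform law, $\cos t$ has mean zero and variance $1/2$. Hence $\mathbb E\cos T\ge c\alpha$. Since $A_\sigma(t)_{24}=\sigma\alpha\cos t$, part (i) follows.

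For (ii), use the identity
$$(x_1x_3+\sigma x_2x_4)^2+(x_2x_3-\sigma x_1x_4)^2=(x_1^2+x_2^2)(x_3^2+x_4^2)=:r(x)^2 .$$
For some phase $t_\sigma(x)$, the product in (ii) is a bounded constant times
$$\exp\{-|x|_2^2/2-x_1x_3/4-\alpha r(x)\cos(t-t_\sigma(x))\}.$$
Its mean over $t$ does not depend on the phase, so $F_{+,0}=F_{-,0}$. On the lines $\operatorname{Im}t=\pm\log2$, the cosine has modulus at most $5/4$. As $r(x)\le|x|_2^2/2$, the expression is bounded there by $e^{-|x|_2^2/4}$. Shifting the contour gives the bound on $F_{\sigma,j}$. ∎

### Proof of Theorem 3

We prove the three terms separately. All means are zero.

**The term $d/p$.** Take $\alpha=1/8$, $k'=\lfloor(k-1)/2\rfloor$ and $P=\mathbf 1\mathbf 1^\top/k'\in\mathbb R^{k'\times k'}$. Consider the block $I+(A_\sigma(t)-I)\otimes P$ on $4k'$ nodes. It is orthogonally equivalent to $A_\sigma(t)\oplus I$, through a rotation free of $\sigma$ and $t$. It has the same $L_1$ norm as $A_\sigma(t)$ and at most $k$ nonzero entries per column. By Lemma 5(i), its means for $\sigma=+1$ and $\sigma=-1$ differ by at least $ck$ in $|\cdot|_1$.

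Use $d$ such blocks, with independent angles $2\pi G_1,\dots,2\pi G_d$ of density $w$. Complete the matrix by an identity block. Assumptions 1 and 2 hold. By Lemma 5(ii), $Z$ has the same law for both signs, while the targets differ by $cdk$. The risk is therefore at least $cd/p$.

**The term $d\log p/(p\log\ell)$.** Let $M=\lceil C\ell\rceil$ and $\nu=\lfloor d\log p/(8\log M)\rfloor$. If $\nu=0$, the previous bound suffices. Otherwise use $\nu$ blocks, with independent angles on $M$ points as in Lemma 5(i). Since $dk\le\sqrt p$, the blocks fit and $\nu\le p^{3/4}$.

There are $M^\nu\le p^{d/8}$ angle vectors. Place them in $[0,1]^d$ at mutual distance at least $p^{-1/8}$. Any two of the resulting parameters satisfy $\rho\le\sqrt\nu/2\le\sqrt p\,p^{-1/8}$, so Assumption 2 holds.

Averaging over $M$ equally spaced angles retains only the coefficients $F_{\sigma,j}$ with $j\in M\mathbb Z$. The two laws of one block are thus within $C2^{-M}$ in total variation. The two laws of the whole sample are within $Cnp2^{-M}\le1/2$. The targets differ by $c\nu k$, and Le Cam's two-point bound gives risk at least $c\nu/p$.

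**The term $\sqrt{\log p/n}$.** Here there is no confounding. Form $k-1$ left groups and $k-1$ right groups, each of $q=\lfloor p/(2k-2)\rfloor\ge2$ nodes. Join each left group to each right group by a perfect matching of weight $\tau=c\sqrt{\log q/n}$, and put ones on the diagonal. Since $k^2\log p\le n$, Assumption 1 holds for small $c$.

A greedy packing gives at least $\max\{2,e^{cq\log q}\}$ matchings, any two of which differ in at least $q/2$ places. Draw the $(k-1)^2$ matchings independently and uniformly from this set. Changing one of them changes the law of the sample by at most $Cnq\tau^2$ in Kullback–Leibler divergence.

Fano's inequality, or Pinsker's inequality when $q$ is bounded, shows that each matching contributes at least $cq\tau$ to the Bayes risk in $|\cdot|_1$. This holds even if all the others are revealed. Sum over the matchings, and use $q(k-1)^2\asymp pk$ and $\log q\asymp\log p$. ∎

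### Proof of Theorem 5

We hide a fast, small oscillation behind a slow, pervasive one. Let $t=2\pi G$ lie on the circle, and put
$$E(t)=I_2+\frac14\begin{pmatrix}\cos t&\sin t\\ \sin t&-\cos t\end{pmatrix},\qquad q=\lfloor(p-4)/2\rfloor .$$
Let $\Omega_\sigma$ be block diagonal, with one block $A_\sigma(\omega t)$, $q$ blocks $E(t)$, and a final entry $1$ if $p$ is odd. Here
$$\omega=\lceil C'\sqrt{\ell(p+\ell)}\,\rceil,\qquad\alpha=c'/\omega,$$
for a large constant $C'$ and a small constant $c'$. The angle $t$ has density $w(\omega t)$.

We first check the assumptions. The matrix $\Omega_\sigma$ is Lipschitz in operator norm, because $\alpha\omega=c'$. The blocks $E$ contribute a constant plus $(q/p)c_0\cos(2\pi(g-u))$ to $\kappa(g,u)$, where $c_0=(16/15)^2/8$ and $q/p\ge1/7$. The first block contributes at most $Cc'|g-g'|/p$ to $|\kappa(g,u)-\kappa(g',u)|$, with an absolute constant $C$. Hence Assumptions 1 and 3 hold for small $c'$ and large $L$.

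Let $\psi_t(y)$ be the density of the last $p-4$ coordinates given $t$. By Lemma 5(ii), the observed density is
$$f_\sigma(x,y)=\sum_jF_{\sigma,j}(x)\int_0^{2\pi}e^{ij\omega t}\psi_t(y)\,dt .$$
The terms with $j=0$ agree for the two signs. Since $\det E(t)=15/16$ is constant, $\psi_t(y)$ is entire and periodic in $t$. For $0\le\eta\le1$,
$$\int|\psi_{t\pm i\eta}(y)|\,dy=\Big(\frac{15}{16-\cosh^2\eta}\Big)^{q/2}\le e^{p\eta^2}.$$

Shift the $j$th contour by $i\eta\operatorname{sign}(j)$, with $\eta=\sqrt{\ell/(p+\ell)}$. For large $C'$, this gives
$$\int|f_+-f_-|\le Ce^{p\eta^2-\omega\eta}\le Ce^{-(C'-1)\ell}\le\frac1{2n}.$$
By Lemma 5(i), the two values of $\Omega^0_{24}$ differ by at least $c\alpha^2\ge c/\{\ell(p+\ell)\}$. Le Cam's bound gives the second term of the theorem.

For the first term, set $\alpha=0$ and change the coefficient of $x_1x_3$ by $c/\sqrt n$. The Kullback–Leibler divergence between the two samples is then at most $1/4$ for small $c$, and Le Cam's bound applies again. ∎
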